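# Beyond Symmetric Games: Strong Ties and the Limits of Voluntary Federations in Low-Order Mixed-Motive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation that agents may leave at will can ask for a sacrifice only if leaving costs at least as much. We study when this cost can be imposed if an agent that opts out looks exactly like an agent that is down. We consider N agents with a fixed number of actions, each independently down for good with a fixed positive probability. A free rider's reward is bounded and is a sum of interactions with at most q other agents each. No symmetry is assumed. The decisive quantity is the *tie strength* H, the per-capita sum of squared effects of single agents on others. We prove that under every federation, with perfect monitoring and any discount factor, the average loss of benefit from opting out is

$$O\Big(H^{1/(2\lceil q/2\rceil)}\sqrt{\log(1/H)}+\sqrt{\log|\mathcal S|/N}\Big)$$

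for small H, where $\mathcal S$ is the state space. This is tight for q = 2. Conversely, in single-state games with fixed q, bounded total externalities and downtime probability at most 1/2, disjoint pairs already impose a loss of Ω(H). In those games, a global federation can deter opting out by a non-vanishing amount if and only if pairs can. Without a restriction on q, both the upper bound and this equivalence fail. The upper bound is proved by compressing the joint action into a quantum state of low entropy.

## Introduction

Cooperation in a mixed-motive game asks each agent to give up some individual reward for the collective good. Consider firms that share a river. Every firm gains from clean water and would prefer that the others do the cleaning. If membership in a cleaning agreement is optional, a firm stays only when the remaining members would leave it worse off for quitting.

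Dong et al. (2025) bring this question to federated multi-agent reinforcement learning. They observe that mandatory membership is unrealistic for two reasons: agents are autonomous, and agents suffer downtime. They propose a global Flexible-Participation Federation (FPF) and a Local Multi-Federation (LMF), and prove convergence and consensus results. Their evidence that agents lose by opting out is experimental. They leave open the treatment of free entry and exit and the measurement of exploitation risk.

The two reasons pull against each other: *whatever a federation does to an agent that opts out, it must also do to every agent that is down.* In a large system many agents are down at once, so the federation must disadvantage all of them together. Earlier impossibility results of this kind rely on symmetry, a small outcome space or coarse monitoring. None of these holds for a learning federation that observes everything and controls N policies in a heterogeneous game. It is therefore not clear when opting out can be made to hurt, or whether a global server helps.

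This paper answers both questions for games whose interactions have bounded order. There are three contributions.

- **Weak ties cannot deter opting out.** Theorem 1 bounds the loss from opting out by a power of the tie strength, for every federation and arbitrary dynamics. Suppose that actions are few, the state space is subexponential, and agents are independently down for good with fixed probability. If individual effects are O(1/N) and the order is o(log N), then costly cooperation vanishes however patient the agents are.
- **Strong ties can be used locally.** In single-state games of bounded order with bounded total externalities and moderate downtime, disjoint pairs match the deterrence of the best global federation up to a polynomial loss (Theorem 2). If rewards are additive and downtime is permanent, local federations reproduce every agent's return exactly and its incentive approximately (Theorem 3).
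- **The remaining gaps are questions about codes.** Theorem 1 is tight for order two. A better exponent at a higher even order would improve the lower bound for locally decodable codes (Theorem 4). At unbounded order, a global federation can sustain cooperation through weak ties while local federations cannot (Theorem 5).

## Related Work

**Federations and Mediators.** Mediators that act for consenting players are studied by Monderer and Tennenholtz (2009), and are learned under incentive constraints by Ivanov, Zisman, and Chernyshev (2023). Barrett (1994) shows that self-enforcing agreements can be small or ineffective. Angulo (2026) studies how network position limits the costs that participants will bear. Our upper bound concerns all protocols at once.

**Free Riding in Large Groups.** The thesis that large groups fail to provide public goods goes back to Olson (1965). Its formal versions show that few agents can be pivotal for a low-dimensional outcome (Mailath and Postlewaite 1990; Fudenberg, Levine, and Pesendorfer 1998; Al-Najjar and Smorodinsky 2000). Other versions limit what monitoring reveals (Pai, Roth, and Ullman 2014; Sugaya and Wolitzky 2026). Closest to our model are the anti-folk theorems of Sugaya and Wolitzky (2020, 2023), whose commitment types correspond to permanently down agents. Those theorems assume anonymous or symmetric games. We allow N unrelated reward functions and perfect monitoring.

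**Locally Decodable Codes.** Katz and Trevisan (2000) bound the rate of these codes by sampling. Kerenidis and de Wolf (2004) improve the bound with a quantum encoding and the entropy argument of Nayak (1999), and we borrow that strategy. Briët, Dvir, and Gopi (2017) relate such codes to functions whose derivatives have Fourier ℓ₁-norm O(1/N). Briët and Gopi (2020) obtain the exponent that appears in Theorem 1 for the Gaussian width of polynomial maps with 0–1 coefficients and bounded multiplicity.

These coding results need control of individual monomials, and their bounds depend on the number of variables. Our inequality needs only boundedness, degree and the Euclidean norm of the Jacobian. It is free of N, which is what allows a converse in terms of the same quantity.

## Preliminary

### Problem Formulation

There are N agents, a finite state space $\mathcal S$, actions $\{0,1,\dots,K\}$ with K ≥ 1, rewards $r_i(s,a)$ and a discount factor γ ∈ (0,1). Transitions and observations are arbitrary. Action 0 is the default that an agent plays outside the federation. Any deterministic stationary egoistic policy can be labeled in this way. Write

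$$b_i(s,a)=r_i(s,0,a_{-i}),\qquad c_i(s,a)=b_i(s,a)-r_i(s,a).$$

Thus $b_i$ is the reward of a free rider, and $c_i$ is what agent i gives up by not playing 0. Throughout, $b_i\in[0,1]$.

The game has **order** q ≥ 1 if every $b_i(s,\cdot)$ is a sum of functions of at most q actions each. Its **tie strength** is

$$H=\max_{s,a}\ \frac1N\sum_{i=1}^N\sum_{j=1}^N\sum_{u=1}^K\big(b_i(s,u,a_{-j})-b_i(s,0,a_{-j})\big)^2. \tag{1}$$

For example, if $b_i$ is the average of d binary contributions, then H = 1/d. If no agent changes any $b_i$ by more than λ/N, then $H\le K\lambda^2/N$.

### Federations with Free Entry and Exit

Each agent is down during a random set of steps. These sets are independent across agents and independent of all other randomness, but may be arbitrarily correlated over time. Downtime is *permanent* if each agent is either always up or always down.

A down agent is absent. An agent that is up chooses at every step whether to attend. An absent agent plays 0 and sends no messages, and the others cannot observe why it is absent.

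A **federation** is any randomized rule that assigns actions to the present agents, given the current attendance, the current state and the whole history. This covers parameter averaging, gradient exchange, reputations and committed punishments. A federation is **d-local** if each agent's action depends only on shared randomness and on the attendance of itself and a fixed set of at most d others.

Let (s,a) be the state and joint action at an independent time T with $\Pr(T=t)=(1-\gamma)\gamma^t$. Write $\mathbb E$ for expectation when all agents attend whenever they can. Write $\mathbb E^i$ when agent i instead never attends. The normalized returns are $J_i=\mathbb E r_i$ and $J_i^{\rm out}=\mathbb E^i r_i$. Define the **deterrence** and the **sacrifice** of agent i by

$$D_i=\mathbb E b_i-\mathbb E^i b_i,\qquad C_i=\mathbb E c_i,\qquad\text{so that}\qquad J_i-J_i^{\rm out}=D_i-C_i. \tag{2}$$

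A federation is **voluntary** if $C_i\le D_i$ for every i. This is necessary for attendance to be an equilibrium under free entry and exit.

## Global Federation

A summary of B bits can depend noticeably on only O(B) independent outages of fixed probability. This settles the question when all rewards depend on one aggregate. In a heterogeneous game the rewards depend on the entire joint action, which has enough bits to record who is absent.

We therefore replace the joint action by a quantum state with little entropy per agent. Any one reward can be estimated from this state without bias and, on average over agents, with bounded variance. The state is only a device of the proof; the agents and the federation are classical.

### Theoretical Analysis

**Assumption 1** (Outages). *For some ε > 0 and τ ∈ {1,2,…,∞}, each agent is down at all steps t < τ with probability at least ε.*

**Assumption 2** (Low order). *The game has order q. We write k = ⌈q/2⌉.*

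**Theorem 1.** *Under Assumptions 1 and 2, let ρ ∈ (0,1/2] satisfy $\rho\ge(120K)^4(H/\varepsilon)^{1/k}$. Then every federation satisfies*

$$\frac1N\sum_{i=1}^N|D_i|\ \le\ 3\sqrt{\frac{\rho\ln(eK/\rho)+N^{-1}\ln|\mathcal S|}{\varepsilon}}+\gamma^\tau. \tag{3}$$

Appendix 2 contains the proof. By (2), the right side of (3) bounds the average sacrifice in every voluntary federation. Budget-balanced transfers among members do not help, since they cancel in the average. Any average sacrifice above this bound is an average gain from opting out, so H gives a lower bound on exploitation risk that depends only on the game and the downtime. The constant 120⁴ is far from optimized, and the result should be read asymptotically.

**Corollary 1.** *Fix K, λ and c > 0, and let N → ∞. Suppose that no agent changes any $b_i$ by more than λ/N, and that $c_i\ge c$ whenever $a_i\ne0$. The discounted frequency of nonzero actions tends to zero, uniformly over voluntary federations, in each of the following cases.*

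*(a) Assumption 1 holds with τ = ∞ and fixed ε, the order is o(log N), and $\ln|\mathcal S|=o(N)$. The discount factor is arbitrary.*

*(b) Each agent is down independently at each step with fixed probability $\varepsilon_0\in(0,1)$, the order and $|\mathcal S|$ are fixed, and (1−γ) ln N → ∞.*

The proof of Theorem 1 does not use that absent agents play 0. They may run an independent learner, provided that it behaves identically under downtime and under opting out. Voluntariness then reads $C_i-\mathbb E^ic_i\le D_i$, and (3) bounds the average extra sacrifice of members over outsiders.

## Local Multi-Federation

We now show that strong ties can be used without a server. Games in this section have a single state. A vector $x=(x_{j,u})_{j\le N,\,1\le u\le K}$ describes independent mixed actions, with $x_{j,0}=1-\sum_{u\ge1}x_{j,u}$. We write $b_i(x)$ for the expected value of $b_i$, and $\partial_{j,u}$ for the derivative in $x_{j,u}$.

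Algorithm 1 pairs a recipient i with a helper j who reacts to i's attendance. The reaction is arranged to be independent of i's action, so that different pairs do not interfere. Algorithm 2 converts a global federation into a local one.

> **Algorithm 1: Pair Federation**
>
> **Input:** A mixed profile x; disjoint pairs (i,j), each with an action $u_{ij}\ge1$; the probability $p_j$ that agent j is up at the current step.
>
> 1. Each present agent j that is not a helper plays u ≥ 1 with probability $x_{j,u}/p_j$.
> 2. In each pair (i,j), set φ = −1 if i is absent. Set $\varphi=(1-p_i)/(x_{i,0}-1+p_i)$ if i is present and plays 0. Otherwise set φ = 0.
> 3. A present helper j plays as in step 1, with $x_{j,u_{ij}}$ increased by σφ/(32K), where σ is the sign of $\partial_{j,u_{ij}}b_i(x)$.

> **Algorithm 2: Localization**
>
> **Input:** A federation F under permanent downtime and an integer d ≥ 1. Let $Z_i$ indicate that i is down.
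>
> 1. For each j, let $W_j$ contain the d agents i ≠ j with the largest mutual information $I(Z_i;a_j)$ under F.
> 2. At every step, j draws its action from the law of $a_j$ under F given $(Z_i)_{i\in W_j\cup\{j\}}$, treating absent agents as down.

### Theoretical Analysis

**Assumption 3** (Bounded externalities). *All row and column sums of the matrix $w_{ij}=\max_{a,u}|b_i(u,a_{-j})-b_i(0,a_{-j})|$ are at most Λ.*

**Assumption 4** (Availability). *At each step, each agent is up with probability at least 1/2.*

**Theorem 2.** *In a single-state game under Assumptions 2, 3 and 4, the input of Algorithm 1 can be chosen so that $D_i\ge0$ for all i and*

$$\frac1N\sum_{i=1}^ND_i\ \ge\ \frac{H}{96\,K^2\Lambda\,900^{\,q-1}}. \tag{4}$$

Theorem 2 concerns deterrence. It does not say that the actions used by the pairs are cheap. When those actions are free, the deterrence can be spent on a public good. Define the *public-good extension* of a game by adding a contribution $e_i\in\{0,1\}$, with default 0, and using the rewards

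$$\frac12\Big(b_i(a)+\frac1{N-1}\sum_{j\ne i}e_j\Big)-\frac{e_i}{4}.$$

Contributing raises total reward, and withholding is strictly better for the individual.

**Corollary 2.** *Consider single-state games with N → ∞ that satisfy Assumptions 2 and 3 with fixed K, q and Λ. Let downtime be permanent with fixed probability ε ∈ (0,1/2]. The following are equivalent.*

*(a) H → 0.*

*(b) The largest average deterrence of any federation tends to 0.*

*(c) The largest average deterrence of a pair federation tends to 0.*

*(d) The largest contribution rate of a voluntary federation in the public-good extension tends to 0.*

For additive rewards we can compare local and global federations agent by agent, with all costs included.

**Theorem 3.** *Consider a single-state game with $r_i(a)=\sum_jr_{ij}(a_j)$. Let downtime be permanent, with probability at least ε for each agent. For every federation F, Algorithm 2 gives a d-local federation with the same returns $J_1,\dots,J_N$, in which each $J_i^{\rm out}$ changes by at most*

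$$\kappa=\sqrt{\frac{\ln(K+1)}{2\varepsilon d}}.$$

Appendix 3 proves these three results. Theorem 3 preserves every utilitarian or egalitarian criterion that is a function of the returns. If each agent gains at least κ from joining F, the local federation is voluntary. The required d does not depend on N.

## Hard Instances

This section addresses three questions. (1) Can the exponent in Theorem 1 be improved? (2) Is low order necessary? (3) Is the term in $|\mathcal S|$ necessary? The proofs of Theorems 4 and 5 are in Appendix 4.

### The Exponent

A map $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^n$ is a *(q,δ,η)-locally decodable code*, with δ, η ∈ (0,1/2], if each message bit has a randomized decoder with the following property. The decoder makes at most q non-adaptive queries to any word within distance δn of a codeword, and it is correct with probability at least 1/2 + η.

**Theorem 4.** *Given such a code with n sufficiently large in terms of δ and η, there is a single-state game of order q with N = 2n, K = 1 and $H\le q^2/(\delta n)$. Under permanent downtime with probability δ/4, some federation in this game has average deterrence at least $(\eta/16)\sqrt{m/n}$.*

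The Hadamard code has parameters (2, 1/8, 1/4) and $n=2^m$. It gives deterrence $\Omega(\sqrt{H\log(1/H)})$ at ε = 1/32, so Theorem 1 is tight for q = 2, including the logarithm. The repetition code shows that the exponent is also right for q = 1.

For fixed q, δ and η, Theorems 1 and 4 together give $m=O(n^{1-1/k}\log n)$, the bound of Kerenidis and de Wolf (2004). A larger exponent in Theorem 1 for an even q ≥ 4 would improve that bound polynomially, which to our knowledge is open. For odd q, stronger coding bounds are known (Alrabiah et al. 2023; Janzer and Manohar 2025), and we do not match them.

### Unbounded Order

**Theorem 5.** *For every even N there is a single-state game with K = 256 and two equal teams. No agent changes another's reward by more than 24/N, and every nonzero action has sacrifice 1/2. The game has the following properties.*

*(a) In some global federation, attending is weakly dominant at every step. Whenever at least a third of each team attends, every present agent plays a nonzero action and earns 1/2. Outsiders always earn 0, as does everyone under the all-default profile.*

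*(b) In every voluntary d-local federation, the discounted frequency of nonzero actions is at most 48d/N.*

Here H = O(1/N). Small individual effects therefore do not by themselves imply free riding, and at high order a server can be indispensable.

### Large State Spaces

Let K = 1, let the state record the previous joint action (initially all zero), and let $b_i$ be the previous action of agent i+1 modulo N. Then H = 0. Suppose that agent i+1, when present, plays 1 exactly if i is present. Under permanent downtime with probability ε, this gives $D_i=\gamma(1-\varepsilon)^2$. A state space of size $2^N$ can thus carry strong ties that (1) does not record, and the term in $|\mathcal S|$ cannot be dropped.

## Conclusion

In low-order games with few actions, a subexponential state space and independent lasting outages, no federation can deter opting out through weak ties. In single-state games with bounded externalities and moderate downtime, strong ties suffice, and pairs can use them. For a designer, this means that a voluntary federation in such a game needs actions with a substantial effect on particular agents. More patience or more communication cannot replace them.

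Two questions remain open. The best exponent for q ≥ 3 is tied to the rate of locally decodable codes. We also do not know how far beyond additive games local federations can reproduce the welfare of a global one, as opposed to its deterrence.

## References

Al-Najjar, N. I.; and Smorodinsky, R. 2000. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92(2): 318–342.

Alrabiah, O.; Guruswami, V.; Kothari, P. K.; and Manohar, P. 2023. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. In *Symposium on Theory of Computing (STOC)*.

Angulo, M. T. 2026. Who pays for a connected public good? *arXiv:2609.10565*.

Barrett, S. 1994. Self-enforcing international environmental agreements. *Oxford Economic Papers*, 46: 878–894.

Briët, J.; Dvir, Z.; and Gopi, S. 2017. Outlaw distributions and locally decodable codes. In *Innovations in Theoretical Computer Science (ITCS)*.

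Briët, J.; and Gopi, S. 2020. Gaussian width bounds with applications to arithmetic progressions in random settings. *International Mathematics Research Notices*. arXiv:1711.05624.

DeVore, R. A.; and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Dong, S.; Li, C.; Yang, S.; Cao, H.; Yang, W.; and Gao, Y. 2025. Beyond mandatory federations: Balancing egoism, utilitarianism and egalitarianism in mixed-motive games. In *AAAI Conference on Artificial Intelligence (AAAI)*.

Fudenberg, D.; Levine, D. K.; and Pesendorfer, W. 1998. When are nonanonymous players negligible? *Journal of Economic Theory*, 79(1): 46–71.

Glauber, R. J. 1963. Coherent and incoherent states of the radiation field. *Physical Review*, 131(6): 2766–2788.

Ivanov, D.; Zisman, I.; and Chernyshev, K. 2023. Mediated multi-agent reinforcement learning. In *International Conference on Autonomous Agents and Multiagent Systems (AAMAS)*.

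Janzer, O.; and Manohar, P. 2025. A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs. In *Foundations of Computer Science (FOCS)*.

Katz, J.; and Trevisan, L. 2000. On the efficiency of local decoding procedures for error-correcting codes. In *Symposium on Theory of Computing (STOC)*.

Kerenidis, I.; and de Wolf, R. 2004. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *Journal of Computer and System Sciences*, 69(3): 395–420.

Mailath, G. J.; and Postlewaite, A. 1990. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57(3): 351–367.

Monderer, D.; and Tennenholtz, M. 2009. Strong mediated equilibrium. *Artificial Intelligence*, 173(1): 180–195.

Nayak, A. 1999. Optimal lower bounds for quantum automata and random access codes. In *Foundations of Computer Science (FOCS)*.

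Nielsen, M. A.; and Chuang, I. L. 2000. *Quantum Computation and Quantum Information*. Cambridge University Press.

Olson, M. 1965. *The Logic of Collective Action*. Harvard University Press.

Pai, M. M.; Roth, A.; and Ullman, J. 2014. An anti-folk theorem for large repeated games with imperfect monitoring. *arXiv:1402.2801*.

Sugaya, T.; and Wolitzky, A. 2020. A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information. *American Economic Review*, 110(12): 3817–3835.

Sugaya, T.; and Wolitzky, A. 2023. Bad apples in symmetric repeated games. *Theoretical Economics*, 18: 1345–1373.

Sugaya, T.; and Wolitzky, A. 2026. Repeated games with many players. Working paper, April 2026.

## Appendix 1: Standard Facts

**Fact 1** (Bernstein; DeVore and Lorentz 1993, Chapter 4). If a polynomial P of degree at most ν satisfies |P| ≤ M on [−1,1], then $|P(w)|\le M(|w-1|+|w+1|)^\nu$ for all complex w.

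Taking inner products with unit vectors gives two consequences for polynomials with values in a Euclidean space.

- (i) If ‖P‖ ≤ M on [−1,1], then $\|P(w)\|\le M(2|w|)^\nu$ for real w with |w| ≥ 1.
- (ii) If ‖P‖ ≤ M on [0,1], then every coefficient has norm at most $6^\nu M$. Indeed, w = 2θ−1 satisfies |w−1| + |w+1| ≤ 6 on the circle |θ| = 1, and Cauchy's estimate applies.

**Fact 2** (Nielsen and Chuang 2000, Chapters 11–12). Let Ent denote von Neumann entropy in nats, and let I denote the associated mutual information.

- Ent is subadditive and is at most the Shannon entropy of the diagonal.
- I satisfies the chain rule and does not increase when a system is measured or partly discarded.
- If Z is classical, then I(Z;Q) ≤ Ent(Q).

For independent classical $Z_1,\dots,Z_N$ and any system Q, classical or quantum, it follows that

$$\sum_iI(Z_i;Q)\le\sum_iI(Z_i;Q,Z_{<i})=I(Z;Q)\le\mathrm{Ent}(Q). \tag{5}$$

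**Fact 3.** Let Z be a bit with Pr(Z=1) ≥ ε, and let Y take finitely many real values. Let P be the law of Y and P′ its law given Z = 1. Then

$$\varepsilon\,\mathrm{KL}(P'\|P)\le I(Z;Y),\qquad(\mathbb E_PY-\mathbb E_{P'}Y)^2\le2\big(\mathbb E_PY^2+\mathbb E_{P'}Y^2\big)\mathrm{KL}(P'\|P).$$

The first inequality keeps one of the two nonnegative terms of I(Z;Y). For the second, factor $P-P'=(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$, apply Cauchy–Schwarz, and use $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P'\|P)$.

## Appendix 2: Proof of Theorem 1

In Lemmas 1 and 2 we fix a state and omit it. Identify a joint action with the vector $x_{j,u}=\mathbf 1\{a_j=u\}$, 1 ≤ u ≤ K. A *term* B is a set of pairs $(j,u_j)$ with distinct agents j, and $x_B$ is the product of the corresponding variables. By Assumption 2,

$$b_i(x)=\sum_{|B|\le q}\beta_{i,B}\,x_B.$$

On the polytope $X=\{x\ge0:\sum_ux_{j,u}\le1\text{ for all }j\}$, this polynomial is the expectation of $b_i$ under independent mixed actions.

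Let $G(x)=(\partial_{j,u}b_i(x))_{i,j,u}$. At a vertex of X its entries are the differences in (1). Elsewhere in X it is an average of its values at vertices. Hence

$$\|G(x)\|^2\le NH\qquad\text{for all }x\in X. \tag{6}$$

Write $b_i^{(m)}$ for the homogeneous part of degree m, and $\partial_B$ for differentiation in all variables of B.

**Lemma 1.** *For every vertex x of X and every 1 ≤ m ≤ q,*

$$\frac1N\sum_i\sum_{B\ne\emptyset}\big(\partial_Bb_i^{(m)}(x)\big)^2\le(48K)^{2(q-1)}H.$$

*Proof.* Let o have all coordinates equal to 1/(2K), and let $y\in[-1,2]^{NK}$. For w ∈ [−1,1], the point $o+w(y-o)/(4K)$ has coordinates in [0,1/K], so it lies in X. The map G has degree at most q−1. Applying (6) and Fact 1(i) at w = 4K gives

$$\|G(y)\|\le(8K)^{q-1}\sqrt{NH}.$$

For θ ∈ [0,1], the point θy lies in the same box. The coefficient of $\theta^{m-1}$ in G(θy) is $G^{(m)}(y)=(\partial_{j,u}b_i^{(m)}(y))_{i,j,u}$. By Fact 1(ii),

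$$\|G^{(m)}(y)\|\le(48K)^{q-1}\sqrt{NH}.$$

Let ζ be a vector of independent uniform signs, so that x + ζ lies in the box. Every multilinear g satisfies $g(x+\zeta)=\sum_B\partial_Bg(x)\zeta_B$, and hence $\mathbb E\,g(x+\zeta)^2=\sum_B(\partial_Bg(x))^2$. Applying this to each entry of $G^{(m)}$ gives

$$\mathbb E\|G^{(m)}(x+\zeta)\|^2=\sum_i\sum_B|B|\,\big(\partial_Bb_i^{(m)}(x)\big)^2,$$

which proves the lemma. ∎

Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. Define unit vectors

$$\psi_j=\begin{cases}e_0,&a_j=0,\\ \sqrt{1-\rho}\,e_0+\sqrt\rho\,e_{a_j},&a_j\ne0,\end{cases}\qquad\psi(a)=\psi_1\otimes\dots\otimes\psi_N.$$

This is a finite-dimensional analogue of a weak coherent state (Glauber 1963). We will read half of each monomial with lowering operators, which add little variance. That is why the next bound involves k instead of q.

**Lemma 2.** *There are real symmetric matrices $M_1,\dots,M_N$, not depending on a, such that $\langle\psi(a),M_i\psi(a)\rangle=b_i(a)$ for all i and a. Moreover, $v_i(a)=\|M_i\psi(a)-b_i(a)\psi(a)\|^2$ satisfies*

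$$\frac1N\sum_iv_i(a)\le\Big(\frac{(120K)^4}{\rho}\Big)^kH.$$

*Proof.* **One agent.** Put $L_u=e_0e_u^{\top}/\sqrt{\rho(1-\rho)}$ for u ≥ 1. Then $\langle\psi_j,L_u\psi_j\rangle=x_{j,u}$, so

$$L_u\psi_j=x_{j,u}\psi_j+\ell_{j,u},\qquad L_u^{\top}\psi_j=x_{j,u}\psi_j+\ell'_{j,u}, \tag{7}$$

with $\ell_{j,u}$ and $\ell'_{j,u}$ orthogonal to $\psi_j$.

Let $\xi\in\mathbb R^K$. The vector $\sum_u\xi_uL_u\psi_j$ vanishes if $a_j=0$. Otherwise it equals $\xi_{a_j}e_0/\sqrt{1-\rho}$, whose component orthogonal to $\psi_j$ has norm $|\xi_{a_j}|\sqrt{\rho/(1-\rho)}$. The vector $\sum_u\xi_uL_u^{\top}\psi_j$ has norm at most $\|\xi\|/\sqrt{\rho(1-\rho)}$. Since ρ ≤ 1/2,

$$\Big\|\sum_u\xi_u\ell_{j,u}\Big\|\le\|\xi\|,\qquad\Big\|\sum_u\xi_u\ell'_{j,u}\Big\|\le\sqrt{2/\rho}\,\|\xi\|. \tag{8}$$

**The matrices.** For a term B of size m, draw a subset R of its agents as follows. Choose the size ⌊m/2⌋ or ⌈m/2⌉ with equal probability, and then choose a uniform subset of that size. Form the tensor product with $L_{u_j}^{\top}$ at each j ∈ R, with $L_{u_j}$ at the other agents of B, and with the identity elsewhere. Let $M_B$ be its expectation over R.

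The set R has the same law as its complement, so $M_B$ is symmetric. By (7), $\langle\psi(a),M_B\psi(a)\rangle=x_B$. Set

$$M_i^{(m)}=\sum_{|B|=m}\beta_{i,B}M_B,\qquad M_i=\sum_{m=0}^qM_i^{(m)}.$$

This proves the first claim.

**The variance.** For a set J of agents, let $V_J$ be the tensor product of $\psi_j^\perp$ for j ∈ J and of the span of $\psi_j$ for j ∉ J. These spaces form an orthogonal decomposition, and the $V_\emptyset$-component of $M_i\psi(a)$ is $b_i(a)\psi(a)$.

Fix m and J with 1 ≤ |J| ≤ m; larger sets J contribute nothing. The probability π(R′) that R ∩ J = R′ is the same for all terms of size m whose agents include J. Expand by (7) and omit the unit factors $\psi_j$ for j ∉ J. The $V_J$-component of $M_i^{(m)}\psi(a)$ is then

$$\sum_{R'\subseteq J}\pi(R')\sum_{B\text{ on }J}\partial_Bb_i^{(m)}(x)\ \bigotimes_{j\in R'}\ell'_{j,u_j}\otimes\bigotimes_{j\in J\setminus R'}\ell_{j,u_j},$$

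where "B on J" means that the agents of B are exactly J.

The inner sum is the image of the vector $(\partial_Bb_i^{(m)}(x))_{B\text{ on }J}$ under a tensor product of the linear maps in (8). Whenever π(R′) > 0 we have |R′| ≤ k, so this product has operator norm at most $(2/\rho)^{k/2}$. The weights π(R′) sum to one. The squared norm of the component is therefore at most

$$(2/\rho)^k\sum_{B\text{ on }J}\big(\partial_Bb_i^{(m)}(x)\big)^2.$$

Sum over J ≠ ∅, apply Cauchy–Schwarz over m = 1,…,q, and use Lemma 1. This gives

$$\frac1N\sum_iv_i(a)\le q^2(2/\rho)^k(48K)^{2(q-1)}H.$$

The claim follows from $q\le2^{q-1}$, 2(q−1) ≤ 4k and $2\cdot96^4\le120^4$. ∎

Now restore the state, writing $M_{i,s}$ and $v_i(s,a)$. Let all agents attend whenever they can, and let $Z_i$ indicate that i is down at all steps t < τ. The $Z_i$ are independent.

Let Q be a quantum system that holds s in a basis state together with ψ(a). Let $Y_i$ be the result of reading s and then measuring $M_{i,s}$. Explicitly, given (Z,s,a), the variable $Y_i$ equals an eigenvalue of $M_{i,s}$ with probability equal to the squared norm of the projection of ψ(a) onto its eigenspace. By Lemma 2,

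$$\mathbb E[Y_i\mid Z,s,a]=b_i(s,a),\qquad\mathbb E[Y_i^2\mid Z,s,a]=b_i(s,a)^2+v_i(s,a). \tag{9}$$

Each $Y_i$ is considered separately, so the measurements need not commute.

**Lemma 3.** $\sum_iI(Z_i;Y_i)\le\ln|\mathcal S|+N\rho\ln(eK/\rho)$.

*Proof.* By Fact 2 and (5), the sum is at most Ent(Q). The register holding s has entropy at most $\ln|\mathcal S|$. The diagonal of each other register puts mass at most ρ ≤ 1/2 outside $e_0$. Its entropy is therefore at most

$$-\rho\ln\rho-(1-\rho)\ln(1-\rho)+\rho\ln K\le\rho\ln(eK/\rho).$$

Subadditivity completes the proof. ∎

*Proof of Theorem 1.* Put

$$\Delta_i=\mathbb Eb_i-\mathbb E[b_i\mid Z_i=1],\qquad\mu_i=\mathbb EY_i^2+\mathbb E[Y_i^2\mid Z_i=1].$$

By Lemma 2 and the choice of ρ, we have $N^{-1}\sum_i\mathbb Ev_i\le\varepsilon$. Since $v_i\ge0$, we also have $\mathbb E[v_i\mid Z_i=1]\le\mathbb Ev_i/\varepsilon$. With (9), these give $N^{-1}\sum_i\mu_i\le2+\varepsilon+1\le4$.

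By (9) and Fact 3, $\Delta_i^2\le2\mu_iI(Z_i;Y_i)/\varepsilon$. Cauchy–Schwarz and Lemma 3 yield

$$\frac1N\sum_i|\Delta_i|\le\sqrt{\frac8{\varepsilon N}\sum_iI(Z_i;Y_i)}\le3\sqrt{\frac{\rho\ln(eK/\rho)+N^{-1}\ln|\mathcal S|}{\varepsilon}}.$$

The event $Z_i=1$ is independent of the other agents' downtime and of all remaining randomness. Conditional on it, play before step τ has the same law as when i never attends. Since $\Pr(T\ge\tau)=\gamma^\tau$ and $b_i\in[0,1]$, we get $|D_i-\Delta_i|\le\gamma^\tau$. ∎

*Proof of Corollary 1.* By (2), the frequency is at most 1/c times the right side of (3). Also $H\le K\lambda^2/N$.

In case (a), take $\rho=(120K)^4(K\lambda^2/(\varepsilon N))^{1/k}$, which tends to zero because k = o(log N).

In case (b), Assumption 1 holds with $\tau=\lfloor\ln N/(4k\ln(1/\varepsilon_0))\rfloor$ and $\varepsilon=N^{-1/(4k)}$. We may take $\rho=\Theta(N^{-3/(4k)})$, so the square root in (3) tends to zero. Finally, $\gamma^\tau\le e^{-(1-\gamma)\tau}\to0$. ∎

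## Appendix 3: Proofs for Local Federations

*Proof of Theorem 2.* **The profile.** Let z be a vertex of X with $\|G(z)\|^2=NH$, and let o′ have all coordinates equal to 1/(4K). Consider $G((1-\theta)z+\theta o')$. The substitution w = 16θ − 15 maps [7/8,1] onto [−1,1] and maps 0 to −15. By Fact 1(i), some θ ∈ [7/8,1] gives a profile x with

$$\|G(x)\|^2\ge\frac{NH}{900^{q-1}},\qquad x_{j,u}\ge\frac7{32K}\ \ (u\ge1),\qquad x_{j,0}\ge\frac58.$$

**The pairs.** Let $g_{ij}=\max_u|\partial_{j,u}b_i(x)|$, attained at $u_{ij}$. Then $g_{ii}=0$, $g_{ij}\le w_{ij}$ and $\sum g_{ij}^2\ge\|G(x)\|^2/K$.

The matrix g/Λ is doubly substochastic, so it is a convex combination of partial permutation matrices. One of them has g-weight at least $\sum g_{ij}^2/\Lambda$. Its off-diagonal arcs form disjoint paths and cycles, and so split into three sets of vertex-disjoint arcs. Take the heaviest set as the pairs. Then

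$$\sum_{\text{pairs }(i,j)}g_{ij}\ge\frac{NH}{3K\Lambda\,900^{q-1}}. \tag{10}$$

**Validity.** A recipient i is present and plays 0 with probability $x_{i,0}-1+p_i\ge1/8$. Hence |φ| ≤ 4, and the adjustment in step 3 has size at most 4/(32K). All adjusted entries are nonnegative, and their sum is at most $3/8+1/8\le p_j$. Algorithm 1 thus specifies valid probabilities.

**Deterrence.** By construction $\mathbb E[\varphi\mid a_i]=0$. The helper's action therefore has law $x_j$ and is independent of $a_i$. Distinct pairs and unpaired agents are independent, so the joint action has the product law x at every step.

If recipient i never attends, then φ = −1. The other agents' actions remain independent, and only $x_{j,u_{ij}}$ changes, by −σ/(32K). The function $b_i$ ignores $a_i$ and is affine in $x_j$. Hence $D_i=g_{ij}/(32K)$.

The absence of any other agent changes only that agent's own action, so its deterrence is zero. Now (10) gives (4). ∎

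*Proof of Corollary 2.* Theorem 1 gives (a) ⇒ (b). The implication (b) ⇒ (c) is immediate, and Theorem 2 gives (c) ⇒ (a).

The public-good extension has order q, has 2K+1 non-default actions, and has tie strength at most H + O(K/N). Its sacrifice is $e_i/4$. Hence Theorem 1 gives (a) ⇒ (d).

For the converse, run the federation of Theorem 2, with deterrences $D_i\in[0,1]$. Let each present agent i contribute independently with probability $D_i$. In the extension its deterrence is $D_i/2$ and its sacrifice is at most $D_i/4$, so the federation is voluntary. The contribution rate is at least half the right side of (4). Thus (d) ⇒ (a). ∎

*Proof of Theorem 3.* Algorithm 2 preserves the law of each $a_j$ when all available agents attend. By additivity, it preserves every return.

Suppose that i never attends. Under F, the law of $a_j$ is then its conditional law given $Z_i=1$. Under Algorithm 2, it is the same conditional law if $i\in W_j\cup\{j\}$, and the unconditional law otherwise.

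In the latter case, (5) with $Q=a_j$ gives $I(Z_i;a_j)\le\ln(K+1)/d$. By Fact 3 and Pinsker's inequality, the two laws are within κ in total variation. Hence $J_i^{\rm out}$ changes by at most

$$\kappa\sum_{j\ne i}(\max r_{ij}-\min r_{ij})=\kappa\,(\max b_i-\min b_i)\le\kappa.\qquad∎$$

## Appendix 4: Proofs for the Hard Instances

*Proof of Theorem 4.* **The game.** We use the smoothing step of Katz and Trevisan (2000). Let $\pi_{\ell j}$ be the probability that the decoder for bit ℓ queries position j. Call j heavy for ℓ if $\pi_{\ell j}>2q/(\delta n)$. At most δn/2 positions are heavy.

Let $f_\ell(y)$ be the probability that this decoder outputs 1 after the heavy positions of y are set to 0. It is a sum of functions of at most q positions. Changing a light position j changes $f_\ell$ by at most $\pi_{\ell j}$, and changing a heavy one has no effect. The squared effects therefore sum to at most $2q^2/(\delta n)$.

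Take n encoders, with $b_j=0$ and joint action y, and n recipients. Since Enc is injective, m ≤ n. Split the recipients into m nonempty groups of size at most 2n/m. A recipient in group ℓ has $b_i=f_\ell(y)$. Let every agent's reward equal its b-value. Then $H\le q^2/(\delta n)$.

**The federation.** Put ε = δ/4. For a group ℓ of size g, let μ be a mode of Bin(g−1, ε). By Chebyshev's inequality, this distribution puts mass at least 3/4 on at most $3\sqrt g$ integers. The mode thus has probability at least $1/(4\sqrt g)$.

Set $w_\ell=1$ if at most μ members of the group are absent, and $w_\ell=0$ otherwise. Present encoders play their bits of Enc(w), and recipients play 0. If one member of the group opts out, $\Pr(w_\ell=1)$ falls by

$$(1-\varepsilon)\Pr\big(\mathrm{Bin}(g-1,\varepsilon)=\mu\big)\ge\frac7{32\sqrt g}.$$

By Hoeffding's inequality, at most δn/2 encoders are down except with probability $e^{-\delta^2n/8}$. On that event $f_\ell\ge1/2+\eta$ if $w_\ell=1$, and $f_\ell\le1/2-\eta$ if $w_\ell=0$. For large n, switching $w_\ell$ from 1 to 0 therefore lowers the mean of $f_\ell$ by at least η.

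The bit $w_\ell$ is independent of the other bits and of the encoders' downtime. Each recipient thus has $D_i\ge7\eta/(32\sqrt{2n/m})$. Averaging over the 2n agents gives at least $(\eta/16)\sqrt{m/n}$. ∎

*Proof of Theorem 5.* Let n = N/2. Among the $2^{8n}$ words in $\{1,\dots,256\}^n$, at most $2^n\,256^{3n/4}=2^{7n}$ agree with a given word in more than n/4 positions. Greedy selection gives codewords Enc(w), for $w\in\{0,1\}^n$, any two of which agree in at most n/4 positions.

For agent i in either team, let y be the joint action of the other team. Let α(y,w) be the fraction of positions in which y agrees with Enc(w). Define

$$b_i=\max_{w:\,w_i=1}\min\big\{1,\max\{0,\,12\alpha(y,w)-3\}\big\},\qquad r_i=b_i-\tfrac12\mathbf 1\{a_i\ne0\}.$$

Changing one action changes $b_i$ by at most 12/n = 24/N.

(a) If either team has fewer than n/3 present members, everyone plays 0 and earns 0. Otherwise each present agent plays its symbol of the codeword for the other team's attendance vector. Then y agrees with the true codeword in at least n/3 positions, and with any other codeword in at most n/4. Hence $b_i=1$ if i is present and $b_i=0$ if i is absent. Absence always earns 0, while attendance earns 0 or 1/2. The rule has no memory, so attending is weakly dominant at every step.

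(b) Couple the runs with and without i's opt-out, using the same randomness. Apart from i, only the agents that consult i can change their actions. Thus $D_i$ is at most 24/N times the number of those agents, and the average deterrence is at most 24d/N. The average sacrifice is half the frequency of nonzero actions, so (2) gives the claim. ∎
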